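# GAUSS–MARKOV PREDICTION WITH UNKNOWN PRIOR VARIANCES UNDER FINITE MOMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the nonparametric mixed-effects model of Huang and Lu, the best linear unbiased predictor (BLUP) requires the variance of the random effects at every resolution level. We study the cost of not knowing these variances. The design is arbitrary, the error covariance is known up to a scale $\sigma^2$, and the random effects are merely uncorrelated. The whitened errors are assumed independent of each other and of the effects, with bounded $p$th moments. Risk is averaged over the $n$ design points.

Suppose that $L$ levels span $q$ dimensions, $2\le L\le q/2$, and that either $\sigma$ is known or $q$ residual degrees of freedom are available. For every $p\ge2$, one tuning-free predictor exceeds the BLUP risk by $O(\sigma^2L^{1-2/p}q^{2/p}/n)$. This order is minimax in the worst case over bases and error covariances. With four moments and known $\sigma$, a second predictor attains $1+\varepsilon$ times the BLUP risk, up to $O(\sigma^2\varepsilon^{-2}L^2\log n/n)$ and a term for any levels beyond the $L$th. With fewer than four moments, such a remainder must in general be larger by a power of $n$.

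*Key words and phrases:* Aggregation, best linear unbiased prediction, degrees of freedom, heavy-tailed errors, minimax regret, variance components, wavelet shrinkage.

## 1 Introduction

Consider observations

$$y_i=f(t_i)+\sigma e_i,\qquad i=1,\dots,n,\tag{1}$$

at arbitrary points of $[0,1]$, where the errors are centered and have a known positive definite covariance matrix $R$. Huang and Lu (2000) expand $f$ in wavelets. They take the scaling coefficients as fixed effects and the wavelet coefficients as uncorrelated random effects, with one variance per level. Their Theorem 3.1 shows that the resulting empirical Bayes rule is the BLUP. The theorem needs only two moments, but it needs all the level variances. Their data-driven substitute rests on an asymptotic argument for uniform designs and on simulation. This article removes the knowledge of the variances and determines what the removal costs when the errors have finitely many moments.

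The cost of estimating variance components was approximated by Kackar and Harville (1984) and Das, Jiang and Rao (2004), for normal models under regularity conditions. Brown, Mukherjee and Weinstein (2018) and Ignatiadis and Lolas (2020) give asymptotic oracle properties for two-way layouts and for random designs, respectively. The closest finite-sample results concern linear smoothers under Gaussian or sub-Gaussian errors. Dalalyan and Salmon (2012) and Bellec (2018) aggregate a finite list of smoothers; see Peng (2026) for recent developments. Kneip (1994) and Bellec and Yang (2020) treat ordered families and finite unions of them. The BLUPs of a model with several variances form an unbounded family that is neither ordered nor commuting. Under moment conditions, Baraud (2000) selects among projections, and Dalalyan and Tsybakov (2008) aggregate bounded deterministic functions. To our knowledge, neither the minimax cost nor the moment threshold obtained below was known.

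Our main device is to round the degrees of freedom spent on each level, instead of the variances. This replaces the whole family of BLUPs by a finite list, with no dependence on the conditioning of the design. We combine the list by $Q$-aggregation (Dai, Rigollet and Zhang (2012), Bellec (2018)) and analyze that procedure under heavy tails.

Section 2 fixes the model and the risk. Section 3 gives the finite list and the upper and lower bounds on the excess risk. Section 4 allows infinitely many levels and shows that four moments are the threshold for efficiency. Section 5 discusses limitations. Proofs are collected in the Appendix.

## 2 The prior model

Let

$$f(t)=\sum_{k=1}^m\beta_k\phi_k(t)+\sum_{\ell\ge1}\sum_{k\in\mathcal J_\ell}\gamma_{\ell,k}\psi_{\ell,k}(t),\tag{2}$$

where each $\mathcal J_\ell$ is finite and $\beta$ is fixed. The $\gamma_{\ell,k}$ are centered and uncorrelated, are uncorrelated with the errors, and satisfy $E\gamma_{\ell,k}^2=\sigma^2\lambda_\ell$. Thus our $\lambda_\ell$ is $\delta^2\lambda_\ell/\sigma^2$ in the notation of Huang and Lu. The basis need not consist of wavelets. We assume that $X=(\phi_k(t_i))$ has rank $m$ and that each $f(t_i)$ has finite variance. Put $\Psi_\ell=(\psi_{\ell,k}(t_i))$.

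Write $e=\Gamma\xi$, with $\Gamma$ known and $\Gamma\Gamma^T=R$. The only condition added to the model is the following.

**Condition $(A_p)$.** *The $\xi_i$ are independent, with mean zero, variance one and $E|\xi_i|^p\le\kappa$. The vector $\xi$ is independent of the random effects.*

Let $Y$ and $F$ be the vectors of the $y_i$ and the $f(t_i)$. Set $z=\Gamma^{-1}Y$ and $\theta=\Gamma^{-1}F$, so that $z=\theta+\sigma\xi$. Let $H$ be the orthogonal projection on the columns of $\Gamma^{-1}X$, and define

$$K_\ell=(I-H)\Gamma^{-1}\Psi_\ell\Psi_\ell^T\Gamma^{-T}(I-H),\qquad K_\lambda=\sum_\ell\lambda_\ell K_\ell,\qquad S_\lambda=K_\lambda(I+K_\lambda)^{-1}.$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the positive semidefinite order. The basic loss is the square of $\|f\|_n=n^{-1/2}|\Gamma^{-1}F|$. Let $\hat f_\lambda$ denote the BLUP.

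**Proposition 2.1.** *The whitened fitted values of $\hat f_\lambda$ are $(H+S_\lambda)z$. For any symmetric $S$ with $SH=0$, the error $(H+S)z-\theta$ is centered and has covariance*

$$\sigma^2\{H+S^2+(I-S)K_\lambda(I-S)\}.\tag{3}$$

*For $S=S_\lambda$ this equals $\sigma^2(H+S_\lambda)$. Hence $E\|\hat f_\lambda-f\|_n^2=\sigma^2(m+\operatorname{tr}S_\lambda)/n$.*

Fitted values are turned into functions by a fixed linear interpolation from the span of the basis functions in use, chosen to reproduce the $\phi_k$. Any $S$ as above whose range lies in that of the $K_\ell$ in use then gives a linear unbiased predictor.

## 3 The BLUP with unknown variances

In this section there are $L$ levels, and $q\ge1$ is the rank of $K_1+\dots+K_L$. The loss may be the square of any Hilbert seminorm $\|\cdot\|$ on the span of the basis functions such that $\|\cdot\|\le\|\cdot\|_n$. Such a seminorm has the form $\|f\|=n^{-1/2}|B\theta|$ with $\|B\|_{op}\le1$. We put $Q=B^TB$.

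This covers prediction away from the design. If the basis is orthonormal in $L_2[0,1]$ and its Gram matrix for $\|\cdot\|_n$ has smallest eigenvalue $\omega>0$, one may take $\|\cdot\|^2=\omega\|\cdot\|_{L_2}^2$.

The degrees of freedom of level $\ell$, familiar from Harville (1977), are

$$d_\ell(\lambda)=\lambda_\ell\operatorname{tr}\{K_\ell(I+K_\lambda)^{-1}\},\qquad\text{so that}\qquad\sum_\ell d_\ell(\lambda)=\operatorname{tr}S_\lambda\le q.$$

For a vector $a$ of $L$ positive integers, start from $\mu^{(0)}=0$ and iterate

$$\mu_\ell^{(i+1)}=\frac{a_\ell}{\operatorname{tr}\{K_\ell(I+K_{\mu^{(i)}})^{-1}\}},\tag{4}$$

ignoring levels with $K_\ell=0$. The iterates increase, possibly to infinity, and $S_{\mu^{(i)}}$ converges to a matrix $S^a$. Let $f^a$ be the linear unbiased predictor given by $S^a$, and let

$$\mathcal A=\Big\{a:\sum_\ell(a_\ell-1)\le q\Big\}.$$

This set has $\binom{q+L}{L}$ elements.

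**Theorem 3.1.** *Assume only the second-moment model (1)–(2). For every $\lambda\in[0,\infty)^L$, the vector $a_\ell=\lfloor d_\ell(\lambda)\rfloor+1$ belongs to $\mathcal A$, and*

$$E\|f^a-f\|^2\le E\|\hat f_\lambda-f\|^2+\sigma^2L/n.$$

To combine a finite list of matrices $S$ with penalties $\pi_S\ge0$, write $S_w=\sum_Sw_SS$ for a probability vector $w$. Minimize the convex function

$$|B(I-H-S_w)z|^2+\sum_Sw_S\Big\{|B(I-H-S)z|^2+2\hat\sigma^2\big(2\operatorname{tr}(QS)+\pi_S\big)\Big\},\tag{5}$$

taking the minimizer of least norm, and use the fitted values $(H+S_w)z$.

Let $\tilde f$ be the result for the list $\{S^a:a\in\mathcal A\}$ with zero penalties. If $\sigma$ is known, take $\hat\sigma=\sigma$. Otherwise let $\hat\sigma^2$ be the residual mean square in the regression of $z$ on $\Gamma^{-1}[X,\Psi_1,\dots,\Psi_L]$. The predictor uses none of $\lambda$, $p$ and $\kappa$.

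**Theorem 3.2.** *Suppose that $\sigma$ is known or that $n-m\ge2q$.*

*(i) Under $(A_p)$ with $p\ge2$,*

$$E\|\tilde f-f\|^2\le E\|\hat f_\lambda-f\|^2+\frac{C\sigma^2}{n}\,L\Big(1+\frac qL\Big)^{2/p},$$

*where $C$ depends only on $p$ and $\kappa$.*

*(ii) Under $(A_2)$, if the $\xi_i$ have one fixed common law, the excess risk is at most $o(\sigma^2q/n)$ as $L/q\to0$, uniformly in the other elements of the model.*

The predictor $\tilde f$ is nonlinear. It is odd in $Y$ and equivariant in $\beta$. By the argument of Kackar and Harville (1981), it is therefore unbiased whenever $(\gamma,\xi)$ and $(-\gamma,-\xi)$ have the same law.

**Theorem 3.3.** *Let $p\ge2$ and $L\ge2$. Suppose that $[X,\Psi_1,\dots,\Psi_L]$ has full column rank and that each level has at least two functions. Let $k_j$ be the smaller of the sizes of levels $2j-1$ and $2j$. There are a matrix $\Gamma$ and a law of $\xi$ satisfying $(A_p)$, with $\kappa$ depending only on $p$, such that every predictor $\check f$, even one that knows $\sigma$, satisfies*

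$$\sup\Big\{E\|\check f-f\|_n^2-E\|\hat f_\lambda-f\|_n^2\Big\}\ge\frac{\sigma^2}{50\,n}\sum_{j\le L/2}k_j^{2/p}.$$

*The supremum is over $\beta$, $\lambda$ and the laws of the effects allowed in (2).*

For levels of equal size, both bounds have the order $\sigma^2L^{1-2/p}q^{2/p}/n$. For dyadic wavelet levels, the worst-case cost lies between constant multiples of $\sigma^2q^{2/p}/n$ and $\sigma^2q^{2/p}(\log q)^{1-2/p}/n$.

At $p=2$ the cost is of order $\sigma^2q/n$, which least squares already achieves. Some assumption beyond those of Huang and Lu is thus needed for any improvement in order.

## 4 Asymptotic efficiency

Now allow infinitely many levels, let $\sigma$ be known, and take $B=I$. The rank may equal $n$ while $\operatorname{tr}S_\lambda$ is much smaller, so we seek a bound relative to the BLUP risk itself.

Choose $L\ge1$ and $\varepsilon\in(0,1]$, and use only the first $L$ levels. For $i=0,\dots,\lceil\log_2n\rceil$, let $E_i$ be the matrix $S^a$ with $a=(2^i,\dots,2^i)$. Let $\Pi_i$ project on the span of all eigenvectors of $E_0,\dots,E_i$ with eigenvalue above $1/2$. Form the list of Section 3 for the kernels $\Pi_iK_\ell\Pi_i$, $\ell\le L$, and give each of its members the penalty $\varepsilon^22^i$. Let $\tilde f_{L,\varepsilon}$ be obtained by applying (5) to all these lists together.

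**Theorem 4.1.** *Under $(A_4)$ with $\sigma$ known, for every design and every $\lambda$,*

$$E\|\tilde f_{L,\varepsilon}-f\|_n^2\le(1+6\varepsilon)E\|\hat f_\lambda-f\|_n^2+\frac{\sigma^2}{n}\Big\{\frac{CL^2\log(en)}{\varepsilon^2}+\sum_{\ell>L}\lambda_\ell\operatorname{tr}K_\ell\Big\},$$

*where $C$ depends only on $\kappa$.*

**Corollary 4.2.** *In Theorem 4.1, use bounded, compactly supported wavelets with a fixed primary level, and let the eigenvalues of $R$ be bounded away from zero. Suppose that $\lambda_\ell=O(2^{-2\ell s})$ for some unknown $s>1/2$. With $L=\lceil\log^2n\rceil$ and $\varepsilon=1/\log n$,*

$$E\|\tilde f_{L,\varepsilon}-f\|_n^2\le\Big(1+\frac6{\log n}\Big)E\|\hat f_\lambda-f\|_n^2+O\Big(\frac{\sigma^2\log^7n}{n}\Big)$$

*uniformly over designs.*

The BLUP risk is therefore attained asymptotically whenever $\operatorname{tr}S_\lambda/\log^7n\to\infty$. For example, suppose that $\lambda_\ell\asymp2^{-2\ell s}$ and that the Gram matrix of the basis, up to a level with $2^\ell\asymp n^{1/(2s)}$, has eigenvalues bounded away from zero. Then $\operatorname{tr}S_\lambda$ is at least of order $n^{1/(2s)}$.

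Four moments cannot be reduced, even with one level.

**Theorem 4.3.** *Let $2\le p<4$ and $\sigma=1$. Consider one level of $k$ functions, with the columns of $\Gamma^{-1}[X,\Psi_1]$ equal to distinct coordinate vectors. There are i.i.d. $\xi_i$ satisfying $(A_p)$ with $\kappa=2^p$ for which the following holds.*

*If a predictor has risk at most $3k/(4n)$ for all laws of the effects with $\lambda_1=1$, then for every $\lambda_1\ge0$ its risk is at least $ck^{2-p/2}/n$ under some law of the effects. The constant $c>0$ is absolute.*

Here the BLUP risk is $\{m+k\lambda_1/(1+\lambda_1)\}/n$. Take $m$ fixed and $k\asymp n$. An inequality with leading constant $5/4$, valid for all $\lambda_1$, then needs a remainder of order at least $n^{2-p/2}/n$.

## 5 Concluding Discussion

Averaged Gauss–Markov optimality survives ignorance of all the prior variances, on any design and with no condition on the effects beyond their covariance. For independent whitened errors, the worst-case additive cost is set by the number of error moments, and four moments are the threshold for relative efficiency.

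Some limitations remain.

- The bounds are informative for averaged losses. They do not reproduce the optimality at each point that holds when $\lambda$ is known.
- The lower bounds concern the worst case. Theorem 3.3 uses an ill-conditioned model and dependent effects.
- A logarithmic gap remains for dyadic level sizes, and we do not claim that the remainder in Theorem 4.1 is optimal.
- The lists are long when $L$ is large, so these predictors do not compete in speed with diagonal shrinkage.

## 6 Appendix. Proofs

By scaling we take $\sigma=1$. Constants $c$ and $C$ may change from line to line. Write $g(K)=K(I+K)^{-1}$, which is increasing for $\preceq$.

**Proof of Proposition 2.1:** Put $W=\sum_\ell\lambda_\ell\Psi_\ell\Psi_\ell^T$. By equations (5)–(6) of Huang and Lu (2000), the whitened residual of the BLUP is

$$u=\Gamma^T(R+W)^{-1}(Y-X\hat\beta),$$

where $\hat\beta$ is the generalized least squares estimate. Thus $Hu=0$ and $(I+\Gamma^{-1}W\Gamma^{-T})u=z-\Gamma^{-1}X\hat\beta$. Multiplying by $I-H$ gives $(I+K_\lambda)u=(I-H)z$, so $z-u=(H+S_\lambda)z$.

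Formula (3) follows from

$$(H+S)z-\theta=(H+S)\xi-(I-S)(I-H)\theta.$$

Finally, $S_\lambda^2+(I-S_\lambda)K_\lambda(I-S_\lambda)=S_\lambda$. Q.E.D.

The convergence argument in the next lemma is of the kind used by Yates (1995) for monotone, scalable maps.

**Lemma A.** *The limit $S^a$ exists and $\operatorname{tr}S^a\le\sum_\ell a_\ell$. If $d_\ell(\lambda)\le a_\ell$ for all $\ell$, then*

$$S_\lambda\preceq S^a,\qquad (S^a)^2+(I-S^a)K_\lambda(I-S^a)\preceq S^a.$$

**Proof of Lemma A:** Write (4) as $\mu^{(i+1)}=G(\mu^{(i)})$. The map $G$ is continuous, positive and coordinatewise increasing. Moreover, $d_\ell(\mu)\le a_\ell$ is equivalent to $\mu_\ell\le G_\ell(\mu)$. Hence $\mu^{(i)}$ increases to some $\mu^\infty\in(0,\infty]^L$, and $d_\ell(\mu^{(i)})\le a_\ell$ for all $i$. The matrices $S_{\mu^{(i)}}$ increase and have trace at most $\sum a_\ell$. This proves the first assertion.

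Let $\lambda\le G(\lambda)$. Suppose that $c=\max_\ell\lambda_\ell/\mu_\ell^\infty>1$, with the maximum attained at $\ell$. Since $\lambda/c\le\mu^\infty$,

$$G_\ell(\lambda/c)=\lim_iG_\ell\big((\lambda/c)\wedge\mu^{(i)}\big)\le\mu_\ell^\infty.$$

It follows that

$$\lambda_\ell\le G_\ell(\lambda)<\frac{a_\ell}{\operatorname{tr}\{K_\ell(cI+K_\lambda)^{-1}\}}=cG_\ell(\lambda/c)\le\lambda_\ell,$$

a contradiction. Hence $\lambda\le\mu^\infty$, and $\lambda\wedge\mu^{(i)}\to\lambda$.

For $\mu=\mu^{(i)}$ we have

$$S_{\lambda\wedge\mu}\preceq S_\mu,\qquad S_\mu^2+(I-S_\mu)K_{\lambda\wedge\mu}(I-S_\mu)\preceq S_\mu.$$

Let $i\to\infty$. Q.E.D.

**Proof of Theorem 3.1:** We have $\sum(a_\ell-1)\le\operatorname{tr}S_\lambda\le q$. By (3) and Lemma A, $n$ times the excess risk is at most

$$\operatorname{tr}\{Q(S^a-S_\lambda)\}\le\operatorname{tr}(S^a-S_\lambda)\le\sum_\ell\{a_\ell-d_\ell(\lambda)\}\le L.$$

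Q.E.D.

The next lemma is a variant of the Hanson–Wright inequality of Jeong, Li, Plan and Yılmaz (2022), whose Bernoulli–Gaussian comparison we follow. It matters here that $\nu$, and not $\nu^2$, multiplies $\|A\|_F^2$.

**Lemma B.** *Let the $\zeta_i$ be independent and centered, with $E\zeta_i^2\le1$ and*

$$E\{\zeta_i^4\exp(\zeta_i^2/\nu)\}\le\nu\tag{6}$$

*for some $\nu\ge1$. There are absolute constants $c,C$ such that, for every vector $b$ and every matrix $A$ with $\|A\|_{op}\le c/\nu$,*

$$E\exp(b^T\zeta+\zeta^TA\zeta-E\zeta^TA\zeta)\le\exp\{C\nu(|b|^2+\|A\|_F^2)\}.$$

**Proof of Lemma B:** By Hölder's inequality, we may treat the linear, diagonal and off-diagonal parts separately.

From $e^u\le1+ue^u$ we get $E\zeta_i^2e^{\zeta_i^2/\nu}\le2$. Taylor's formula and $|x\zeta_i|\le\nu x^2/4+\zeta_i^2/\nu$ then give

$$Ee^{x\zeta_i}\le1+x^2e^{\nu x^2/4}\le1+\frac{e^{\nu x^2}-1}{\nu}\le e^{\nu x^2}.\tag{7}$$

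This handles the linear part. For $|x|\le1/\nu$, Taylor's formula and (6) give $Ee^{x\zeta_i^2}\le\exp(xE\zeta_i^2+\nu x^2/2)$. This handles the diagonal.

Let $A_0$ have zero diagonal and $\|A_0\|_{op}\le1/(12\nu)$. The decoupling inequality (Vershynin (2018), Theorem 6.1.1) states that $E\Phi(\zeta^TA_0\zeta)\le E\Phi(4\zeta^TA_0\zeta')$ for convex $\Phi$ and an independent copy $\zeta'$.

The third expression in (7) is the moment generating function of $\sqrt{2\nu}\,\delta_iN_i$, where $\delta_i$ is Bernoulli$(1/\nu)$ and $N_i$ is an independent standard normal variable. Replace $\zeta$, and then $\zeta'$, by such variables. With $\Delta=\operatorname{diag}(\delta_i)$,

$$Ee^{\zeta^TA_0\zeta}\le Ee^{8\nu N^T\Delta A_0\Delta'N'}\le Ee^{64\nu^2\|\Delta A_0\|_F^2}.$$

The second step uses singular values and $(1-u)^{-1/2}\le e^u$ for $0\le u\le1/2$.

Let $u_i\le1/2$ be $64\nu^2$ times the squared norm of row $i$ of $A_0$. The last expectation equals

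$$\prod_i\{1+(e^{u_i}-1)/\nu\}\le\exp(128\nu\|A_0\|_F^2).$$

Q.E.D.

Fix a member $S_0$ of the list in (5). For any member $S$, put $D=B(S-S_0)$ and

$$U(S)=2\xi^TB^TDz-2\hat\sigma^2\operatorname{tr}(B^TD)-\tfrac12|Dz|^2.$$

The following deterministic inequality is that of Bellec (2018), written for our loss.

**Lemma C.** *The minimizer of (5) satisfies*

$$|B\{(H+S_w)z-\theta\}|^2\le|B\{(H+S_0)z-\theta\}|^2+\max_S\{U(S)+\hat\sigma^2(\pi_{S_0}-\pi_S)\}.$$

**Proof of Lemma C:** Put $x=Bz$, $x_S=B(H+S)z$, $x_w=\sum w_Sx_S$ and $c_S=\hat\sigma^2(2\operatorname{tr}(QS)+\pi_S)$. The derivative of (5) toward the vertex $S_0$ is nonnegative. Use the identity

$$\sum w_S|v-x_S|^2=|v-x_w|^2+\sum w_S|x_S-x_w|^2$$

at $v=x$ and at $v=x_{S_0}$. The derivative condition becomes

$$|x_w-x|^2-|x_{S_0}-x|^2\le\sum_Sw_S\{c_{S_0}-c_S-\tfrac12|x_S-x_{S_0}|^2\}.$$

Substitute $x=B\theta+B\xi$ and bound the weighted average by the maximum. Q.E.D.

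**Lemma D.** *Consider at most $\binom{q+L}{L}$ deterministic matrices $S$. Suppose that they and $S_0$ satisfy $0\preceq S\preceq\Pi$, where $\Pi$ is a projection of rank at most $q$. Let $Z=\max_SU(S)_+$ and $\Lambda=L(1+q/L)^{2/p}$. Suppose that $\hat\sigma=1$, or that $\hat\sigma^2=|P\xi|^2/n'$ for a projection $P$ of rank $n'\ge q$.*

*Under $(A_p)$ with $p\ge2$, $EZ\le C\Lambda$. If $p=4$ and $\hat\sigma=1$, then also $EZ^2\le C\Lambda^2$. The constants depend only on $p$ and $\kappa$.*

**Proof of Lemma D:** Condition on $\theta$. Let $\Pi'$ project on the sum of the ranges of $\Pi$ and $Q\Pi$. Its rank is at most $2q$. We have $\|D\|_{op}\le1$, $D=D\Pi'$, $B^TD=\Pi'B^TD$ and $\operatorname{rank}D\le q$. In particular $U(S)\le2|\Pi'\xi|^2+2q\hat\sigma^2$, which settles the case $p=2$.

*Truncation.* Take $\tau\ge1$ such that

$$r=\max_iE\xi_i^21\{|\xi_i|>\tau\}\le1/4.$$

Let $\zeta_i$ be $\xi_i1\{|\xi_i|\le\tau\}$ minus its mean. Put $\eta=\xi-\zeta$ and $\rho=|\Pi'\eta|$. Then

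$$|\zeta_i|\le2\tau,\qquad1-2r\le E\zeta_i^2\le1,\qquad E\eta_i^2\le r,\qquad E\rho^2\le2qr.$$

Let $\nu\ge1$ satisfy (6). We use the following inequalities:

$$\begin{aligned}
2\eta^TB^TDz&\le\tfrac14|Dz|^2+4\rho^2,\\
2\zeta^TB^TD\eta&\le\tfrac1{64}|D^TB\zeta|^2+64\rho^2,\\
-\tfrac14|Dz|^2&\le-\tfrac18|D(\theta+\zeta)|^2+\tfrac14\rho^2,\\
|\operatorname{tr}(B^TD)-E\zeta^TB^TD\zeta|&\le2qr,\\
2|\hat\sigma^2-1|\,|\operatorname{tr}(B^TD)|&\le\tfrac1{64}\|D\|_F^2+576\,q(\hat\sigma-1)^2.
\end{aligned}$$

For the last one, note that $|\operatorname{tr}(B^TD)|\le\min(q,\sqrt q\|D\|_F)$, and that $\min(|x|,x^2)\le9(\hat\sigma-1)^2$ for $x=\hat\sigma^2-1$. Together they give

$$U(S)\le U'(S)+69\rho^2+4qr+576\,q(\hat\sigma-1)^2,\tag{8}$$

where

$$U'(S)=2\zeta^TB^TD(\theta+\zeta)-2E\zeta^TB^TD\zeta-\tfrac18|D(\theta+\zeta)|^2+\tfrac1{64}\big(|D^TB\zeta|^2+\|D\|_F^2\big).$$

*The bounded part.* Put $v=|D\theta|^2+\|D\|_F^2$. Since $1/2\le E\zeta_i^2\le1$, we have $EU'(S)\le-v/32$. The variable $U'(S)-EU'(S)$ has the form in Lemma B, with

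$$b=2B^TD\theta-\tfrac14D^TD\theta,\qquad A=2B^TD-\tfrac18D^TD+\tfrac1{64}B^TDD^TB.$$

Here $\|A\|_{op}\le3$ and $|b|^2+\|A\|_F^2\le9v$. So $E\exp\{cU'(S)/\nu\}\le1$ for a small absolute $c$.

Put $N=L\log\{e(1+q/L)\}$. There are at most $e^N$ matrices, so a union bound gives

$$E\max_SU'(S)_+^j\le C(\nu N)^j,\qquad j=1,2.\tag{9}$$

*The variance estimate.* The variable $|P\zeta|^2/n'$ has mean in $[1-2r,1]$ and variance at most $(\nu+2)/n'$. Also $E|P\eta|^2/n'\le r$. The triangle inequality and $|\sqrt x-1|\le|x-1|$ give $qE(\hat\sigma-1)^2\le C(\nu+qr)$. With (8) and (9),

$$EZ\le C(\nu N+qr),\tag{10}$$

where $C$ is absolute.

*Choice of $\tau$ and $\nu$.* Let $p>2$ and $p'=\min(p,4)$. Take

$$\tau=\tau_0(1+q/L)^{1/p},\qquad\nu=\frac{8\tau^2}{(p'-2)\log\tau}.$$

Then $E\zeta_i^4\le16\kappa\tau^{4-p'}$ and $e^{\zeta_i^2/\nu}\le\tau^{(p'-2)/2}$. Their product is at most $\nu$ once $\tau_0=\tau_0(p,\kappa)\ge e$ is large enough. For large $\tau_0$ we also have $r\le\kappa\tau^{2-p}\le1/4$.

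Since $N\le pL\log\tau$ and $q\le L\tau^p$, both terms in (10) are at most $CL\tau^2\le C\Lambda$.

Finally, let $p=4$. By independence, $E\rho^4\le(2qr)^2+Cq\le C\Lambda^2$, because $\Lambda^2=L(L+q)$. The second moment bound follows from (8) and (9). Q.E.D.

**Proof of Theorem 3.2:** Let $S_0$ be the matrix supplied by Theorem 3.1, and let $\Pi$ project on the range of $\sum K_\ell$. When $\sigma$ is estimated, $\hat\sigma^2$ has the form required in Lemma D, with $P=I-H-\Pi$ and $n'=n-m-q\ge q$. By Theorem 3.1 and Lemma C, $n$ times the excess risk is at most $L+EZ$. Lemma D gives (i).

For (ii), fix a large $\tau$. Condition (6) holds with $\nu=11\tau^2$. As $L/q\to0$ we have $N/q\to0$, so (10) gives $\limsup(L+EZ)/q\le Cr$. Let $\tau\to\infty$. Q.E.D.

**Proof of Theorem 3.3:** The matrix $\Gamma^{-1}$ can send the columns of $[X,\Psi_1,\dots,\Psi_L]$ to any linearly independent vectors. We may therefore prescribe $\theta$ as any injective linear function of $(\beta,\gamma)$.

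*The model.* Let $m$ coordinates of $\theta$ equal $\beta$. For the $j$th pair of levels write $k=k_j$. Select effects $\alpha_1,\dots,\alpha_k$ from one level and $\alpha_1',\dots,\alpha_k'$ from the other. For constants $\eta\in(0,1)$ and $\rho>1$, put

$$U_i=\rho^{-i}\alpha_i,\qquad V_i=\rho^i\alpha_i',\qquad U_{k+1}=0.$$

Give this pair the $2k$ coordinates

$$\theta_i'=\eta(U_i-U_{i+1}),\qquad\theta_i''=U_i+V_i.$$

Each unselected effect gets its own coordinate, with a small nonzero multiplier. The other coordinates of $\theta$ are zero. This map is injective.

For $J\in\{1,\dots,k\}$, give the two levels the variances $\rho^{2J+1}$ and $\rho^{-2J-1}$. An unpaired level gets variance zero. The $k$ variables $U_i$, $i\le J$, and $V_i$, $i>J$, have variance at least $\rho$. The other $k$ have variance at most $1/\rho$.

For positive semidefinite matrices, $\operatorname{tr}g(A+A')\le\operatorname{rank}A+\operatorname{tr}A'$. The pair therefore contributes at most $k+3k/\rho$ to $\operatorname{tr}S_\lambda$. Taking $\rho$ large and then the multipliers small gives

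$$nE\|\hat f_\lambda-f\|_n^2\le m+\sum_jk_j+o(1)\tag{11}$$

for all choices of the indices $J$.

*The errors.* All $\xi_i$ are standard normal, except in the coordinates $\theta'$. There let $\xi_i=bN_i+h\chi_i$, where

- $N_i$ is standard normal;
- $\chi_i$ is independent of $N_i$, takes each of the values $\pm1$ with probability $1/(2k)$, and is otherwise zero;
- $h^2=k^{2/p}/2$ and $b^2=1-h^2/k\ge1/2$.

The variance is one, and $\|\xi_i\|_{L_p}\le\|N_i\|_{L_p}+1$.

*A prior.* Let $\beta\sim N(0,vI)$ and set the unselected effects to zero. Independently for each pair, draw $J$ uniformly, a random sign $s$, and $w\sim N(0,vI_k)$. Put

$$U_i=(sh/\eta+w_i)1\{i\le J\},\qquad V_i=(sh/\eta+w_i)1\{i>J\}.$$

Write $\mathbf e_J$ for the $J$th coordinate vector. Then

$$\theta_i''=sh/\eta+w_i,\qquad\theta'=sh\mathbf e_J+\eta M_Jw,\qquad\|M_J\|_{op}\le2.$$

We bound the Bayes risk of each group of coordinates. Revealing extra information can only reduce it.

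The risk for $\beta$ is $mv/(1+v)$. For $\theta''$, reveal $s$, $J$ and $\chi$. The posterior of $w$ is then normal, with precision at most $(1+1/v+8\eta^2)I$. So the risk is at least $k/(1+1/v+8\eta^2)$.

For $\theta'$, reveal $s$ and $w$. There remain $k$ hypotheses, whose densities and targets are continuous in $\eta$. By Fatou's lemma, the lower limit of the risk as $\eta\to0$ is at least the risk for estimating $sh\mathbf e_J$ from $sh\mathbf e_J+bN+h\chi$.

In this last problem, reveal $N$. With probability

$$\frac{k-1}{2k}\Big(1-\frac1k\Big)^{k-1}\ge\frac1{4e},$$

we have $\chi=s\mathbf e_{J'}$ for some $J'\ne J$. Given this event and the observation, $J$ is uniform on two points, and the conditional risk is $h^2/2$. The risk is therefore at least $k^{2/p}/(16e)$.

Taking $v$ large and then $\eta$ small, the total Bayes risk is at least

$$m+\sum_jk_j+\frac1{16e}\sum_jk_j^{2/p}-o(1).\tag{12}$$

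This bound depends neither on $\rho$ nor on the small multipliers.

*Matching the covariances.* Given the indices $J$, the vector $\gamma^0$ of effects just constructed is centered. Once $\rho\ge kh^2/\eta^2+v$ for every pair, its covariance $C_0$ satisfies $C_0\preceq C_1$, where $C_1$ is the required diagonal covariance.

Put $\gamma=\gamma^0+u^{-1/2}\delta G$, where $\delta$ is Bernoulli$(u)$ and $G\sim N(0,C_1-C_0)$, independently. Then $\gamma$ has covariance $C_1$, so it is allowed in (2). It equals $\gamma^0$ on the event $\delta=0$. The average risk of any predictor is thus at least $1-u$ times (12). Take $u$ small, subtract (11), and use $16e<50$. Q.E.D.

**Proof of Theorem 4.1:** Let $\lambda'$ consist of the first $L$ variances. Put

$$K=K_{\lambda'},\qquad d=\operatorname{tr}g(K)\le\operatorname{tr}S_\lambda,\qquad b_L=\sum_{\ell>L}\lambda_\ell\operatorname{tr}K_\ell.$$

By Lemma A, $\operatorname{tr}E_i\le L2^i$, so $\Pi_i$ has rank at most $4L2^i$. Let $i_0$ be the least $i\ge0$ with $2^i\ge\min(n,d/\varepsilon)$, and write $\Pi=\Pi_{i_0}$ and $\pi_i=\varepsilon^22^i$. Then $\pi_{i_0}\le2\varepsilon d+1$.

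*Projecting on the range of $\Pi$ costs little.* We have $d_\ell(\lambda'/\varepsilon)\le\min(n,d/\varepsilon)\le2^{i_0}$. Lemma A gives

$$(I+K/\varepsilon)^{-1}\succeq I-E_{i_0}\succeq\tfrac12(I-\Pi).$$

Hence $\|(I+K/\varepsilon)^{1/2}(I-\Pi)\|_{op}^2\le2$, and so $(I-\Pi)K(I-\Pi)\preceq\varepsilon I$.

Put $A_1=K^{1/2}\Pi K^{1/2}$ and $A_2=K-A_1$. Then $0\preceq A_2\preceq\varepsilon I$. The function $\operatorname{tr}g$ is concave, with gradient $(I+K)^{-2}$ at $K$. Also $I-(I+K)^{-2}\preceq2g(K)$. Therefore

$$\begin{aligned}
\operatorname{tr}g(\Pi K\Pi)+\operatorname{tr}\{(I-\Pi)K\}&=\operatorname{tr}g(A_1)+\operatorname{tr}A_2\\
&\le d+\operatorname{tr}[A_2\{I-(I+K)^{-2}\}]\le(1+2\varepsilon)d.
\end{aligned}$$

Let $S_0$ be the member of list $i_0$ that Theorem 3.1 supplies for $\lambda'$ and the kernels $\Pi K_\ell\Pi$. Since $S_0=\Pi S_0\Pi$, formula (3) gives

$$\begin{aligned}
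E|(H+S_0)z-\theta|^2&\le m+\operatorname{tr}g(\Pi K\Pi)+L+\operatorname{tr}\{(I-\Pi)K\}+b_L\\
&\le m+(1+2\varepsilon)d+L+b_L.
\end{aligned}\tag{13}$$

*Aggregation.* Let $Z_i$ be the maximum of $U(S)_+$ over list $i$. Apply Lemma D with the projection $\Pi_{i\vee i_0}$ and $q=4L2^{i\vee i_0}$. It gives $EZ_i^2\le CL^22^{i\vee i_0}$. By Lemma C, the expected additional loss is at most

$$\begin{aligned}
2\pi_{i_0}+\sum_iE(Z_i-\pi_i-\pi_{i_0})_+&\le2\pi_{i_0}+\sum_i\frac{EZ_i^2}{\varepsilon^22^{i\vee i_0}}\\
&\le4\varepsilon d+2+\frac{CL^2\log(en)}{\varepsilon^2}.
\end{aligned}$$

Add this to (13) and divide by $n$. Q.E.D.

**Proof of Corollary 4.2:** We have $\sum_k\psi_{\ell,k}(t)^2\le C2^\ell$ uniformly in $t$, so $\operatorname{tr}K_\ell\le Cn2^\ell$. Hence $b_L\le Cn2^{-(2s-1)L}\to0$. Apply Theorem 4.1. Q.E.D.

**Proof of Theorem 4.3:** The argument is a constrained risk comparison in the spirit of Brown and Low (1996). Take $\beta=0$ and $u=k^{-p/2}/10$, so that $ku\le1/10$. Let

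$$\xi_i=(1-ku)^{1/2}s_i+\sqrt k\,\chi_i,$$

where the $s_i$ are random signs, and the $\chi_i$ take each of the values $\pm1$ with probability $u/2$ and are otherwise zero, all independently. Then $E\xi_i^2=1$ and $\|\xi_i\|_{L_p}\le2$.

For $\lambda_1=1$, take $\gamma=s\sqrt k\,\mathbf e_J$, with $s$ a random sign and $J$ uniform. These effects are centered and uncorrelated, with variance one. Let $P^*$ be the law of $z$ given that $\chi$ vanishes on the $k$ effect coordinates. This event has probability at least $9/10$.

Let $v$ be the expectation under $P^*$ of the squared norm of the whitened fitted values on those coordinates. The hypothesis and Minkowski's inequality give

$$\tfrac9{10}(\sqrt k-\sqrt v)_+^2\le\tfrac34k.$$

Hence $v\ge ck$.

For any $\lambda_1\ge0$, choose a law of the effects under which they all vanish with probability at least $1/2$. Given that they vanish and that exactly one of the $k$ variables $\chi_i$ is nonzero, $z$ again has law $P^*$. So $n$ times the risk is at least

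$$\tfrac12ku(1-u)^{k-1}v\ge ck^{2-p/2}.$$

Q.E.D.

## References

1. Baraud, Y. (2000). Model selection for regression on a fixed design. *Probab. Theory Related Fields* 117, 467–493.
2. Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* 46, 30–59.
3. Bellec, P. C. and Yang, D. (2020). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. *Proc. 37th Internat. Conf. Machine Learning*. arXiv:1905.12517.
4. Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24, 2524–2535.
5. Brown, L. D., Mukherjee, G. and Weinstein, A. (2018). Empirical Bayes estimates for a two-way cross-classified model. *Ann. Statist.* 46, 1693–1720.
6. Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy $Q$-aggregation. *Ann. Statist.* 40, 1878–1905.
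7. Dalalyan, A. S. and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. *Ann. Statist.* 40, 2327–2355.
8. Dalalyan, A. S. and Tsybakov, A. B. (2008). Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Machine Learning* 72, 39–61.
9. Das, K., Jiang, J. and Rao, J. N. K. (2004). Mean squared error of empirical predictor. *Ann. Statist.* 32, 818–840.
10. Harville, D. A. (1977). Maximum likelihood approaches to variance component estimation and to related problems. *J. Amer. Statist. Assoc.* 72, 320–338.
11. Huang, S.-Y. and Lu, H. H.-S. (2000). Bayesian wavelet shrinkage for nonparametric mixed-effects models. *Statist. Sinica* 10, 1021–1040.
12. Ignatiadis, N. and Lolas, P. (2020). $\sigma$-Ridge: group regularized ridge regression via empirical Bayes noise level cross-validation. arXiv:2010.15817.
13. Jeong, H., Li, X., Plan, Y. and Yılmaz, Ö. (2022). Sub-Gaussian matrices on sets: optimal tail dependence and applications. *Comm. Pure Appl. Math.* 75, 1713–1754.
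14. Kackar, R. N. and Harville, D. A. (1981). Unbiasedness of two-stage estimation and prediction procedures for mixed linear models. *Comm. Statist. Theory Methods* 10, 1249–1261.
15. Kackar, R. N. and Harville, D. A. (1984). Approximations for standard errors of estimators of fixed and random effects in mixed linear models. *J. Amer. Statist. Assoc.* 79, 853–862.
16. Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* 22, 835–866.
17. Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.
18. Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press, Cambridge.
19. Yates, R. D. (1995). A framework for uplink power control in cellular radio systems. *IEEE J. Sel. Areas Commun.* 13, 1341–1347.
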